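# ON RECOVERING THE AGGREGATOR FROM THE AK MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Which saving rules can the AK model produce when returns are recursive but not necessarily additive? We consider smooth rules that depend on capital and on a productivity factor ranging over a compact interval above one, with a marginal propensity to consume between a positive constant and one. Such a rule is optimal for some recursive return function if and only if it satisfies one Slutsky inequality. If in addition consumption is concave in capital, or the interval is short, the aggregator can be chosen so that the recursion and maximizing operators are weighted contractions. Otherwise there may be no continuous recursive return function for the rule. When there is one, the rule determines the aggregator, up to a change of scale, at the points the rule visits. It also determines the optimal plans under every non linear technology that yields nothing from zero capital and has marginal products in a compact subset of the interior of the interval.

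**Keywords:** Dynamic Programming, Recursive Preferences, Inverse Optimal Problem, Integrability, Weighted Norms.

**JEL classification:** C61, D11, D15

## 1. Introduction

Durán (1997) gives conditions on an aggregator under which a recursive program with unbounded returns can be solved by a contraction argument in a weighted norm. His running example is the AK model, which he combines in turn with Uzawa, power and logarithmic aggregators. In each case the aggregator is given and the policy is the unknown. One may wonder how much this example is able to display. Which policies arise as the aggregator varies? Do the weighted contraction conditions restrict them? Can two aggregators that agree in AK economies disagree under other technologies?

We take up these questions starting from the integrability theory of Hurwicz and Uzawa (1971). That theory recovers preferences from demand at all prices. Here there are infinitely many goods and only a curve of price systems, one for each productivity factor. Recursivity makes up for the missing information, but it raises a new problem: the recovered aggregator has no evident reason to discount the future.

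The remainder of this section explains the argument informally. Section 2 characterizes the rules generated by recursive returns, and section 3 constructs a weighted contraction. Section 4 deals with identification and gives a counterexample. Section 5 discusses earlier work and the limits of the results.

### 1.1. A single inequality

Let productivity $A$ range over a compact interval above one, and let $c(x,A)$ be consumption when capital is $x$. Throughout, $c$ is smooth and the marginal propensity to consume out of output lies between a positive constant and one. Following the rule from $x$ produces a capital path $(x_t)$. A marginal rise in $A$ raises output by $x_t$ at each date, so it is worth

$$\omega(x,A)=\sum_{t=0}^\infty A^{-t-1}x_t$$

units of initial capital. This number depends on the rule alone. We show that the rule is optimal for some recursive return function if and only if

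$$c_A\le\omega\,c_x,$$

that is, a compensated rise in productivity does not raise current consumption. No equality is imposed. For instance, every concave Keynesian consumption function in our class is optimal for some aggregator, although it ignores the interest rate altogether.

### 1.2. Revealed discounting

Knowing $\omega$, we can trace the indifference curves of the value function in the $(x,A)$ plane. The Bellman equation then gives the aggregator at every point that the rule visits. For continuous returns this is enough to determine behavior under non linear technologies whose marginal products stay strictly within the observed range.

The implicit discount factor of this aggregator may exceed one. It depends on the scale in which returns are measured, but its product around a cycle does not. Such a product can exceed one even when the Slutsky inequality holds, and then no continuous recursive return function generates the rule. A concave consumption function excludes this. In that case we build a scale in which the future is discounted uniformly and returns grow at most logarithmically, so that Durán's conditions hold.

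## 2. Rules generated by recursive returns

In this section return functions are not required to be continuous. Both halves of the characterization rest on an expenditure function computed from the rule.

### 2.1. Description of the model

Fix $I=[A_0,A_1]$ with $1<A_0<A_1$. When productivity is $A\in I$, a planner holding $x_t\ge0$ chooses $a_t,x_{t+1}\ge0$ subject to $a_t+x_{t+1}\le Ax_t$. The plans feasible from $x$ form the set

$$\Sigma_A(x)=\{\mathbf a\ge0:P_A(\mathbf a)\le x\},\qquad P_A(\mathbf a)=\sum_{t=0}^\infty A^{-t-1}a_t .$$

This set is compact in the product topology and is contained in $\Sigma_{A_1}(x)$. Let $\Sigma$ be the union of all these sets and $\sigma$ the shift.

An *aggregator* is a function $W:\mathbb R_+\times\Lambda\to\Lambda$, strictly increasing in both arguments, where $\Lambda$ is a real interval. Its recursion operator is $RV(\mathbf a)=W(a_0,V(\sigma\mathbf a))$. A return function $U:\Sigma\to\Lambda$ is *recursive* if $U=RU$ for some aggregator. We call $U$ *continuous* if its restriction to each $\Sigma_{A_1}(x)$ is continuous in the product topology.

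A *rule* specifies next period's capital $s(x,A)$ and hence consumption $c(x,A)=Ax-s(x,A)$. Subscripts other than dates and indices denote partial derivatives. Assume:

**(S1)** $s:\mathbb R_+\times I\to\mathbb R_+$ is continuously differentiable, $s(0,A)=0$, and $0\le s_x\le\gamma A$ for some $\gamma\in(0,1)$.

Let $x_t=x_t(x,A)$ be the path obtained by iterating the rule from $x$, and let $\mathbf c(x,A)$ be the associated consumption plan. We say that $U$ *generates* $s$ if $\mathbf c(x,A)$ maximizes $U$ on $\Sigma_A(x)$ for all $x\ge0$ and $A\in I$. The value function is then $v(x,A)=U(\mathbf c(x,A))$.

Under (S1) we have $x_t\le(\gamma A)^tx$ and $0\le\partial x_t/\partial x\le(\gamma A)^t$. Hence $\omega$ and $\omega_x$ are continuous, and

$$A\omega(x,A)=x+\omega(s(x,A),A),\qquad \frac1A\le\omega_x\le\frac1{(1-\gamma)A}.\tag{2.1}$$

Summation by parts gives, for $B>\gamma A$,

$$P_B(\mathbf c(x,A))=x+(A-B)\sum_{t=0}^\infty B^{-t-1}x_t .\tag{2.2}$$

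In particular $P_A(\mathbf c(x,A))=x$. The condition to be studied is:

**(S2)** $c_A(x,A)\le\omega(x,A)\,c_x(x,A)$ for all $x\ge0$ and $A\in I$.

### 2.2. Compensated choices

For $u\ge0$ let $e(u,\cdot)$ solve

$$e_A=-\omega(e,A),\qquad e(u,A_0)=u .$$

The function $e$ is continuously differentiable on $\mathbb R_+\times I$, with $e(0,A)=0$ and

$$e_u(u,A)=\exp(-L(u,A)),\qquad L(u,A)=\int_{A_0}^A\omega_x(e(u,B),B)\,dB .$$

By (2.1), $Ae_u$ is nonincreasing in $A$, $e_u$ is strictly decreasing in $A$, and

$$(A_0/A)^{1/(1-\gamma)}\le e_u(u,A)\le A_0/A.\tag{2.3}$$

So $e(\cdot,A)$ has a continuously differentiable inverse $\mu(\cdot,A)$ on $\mathbb R_+$. We refer to $u=\mu(x,A)$ as the *level* of $(x,A)$. It is welfare measured in units of capital at productivity $A_0$. Define

$$C(u,A)=c(e(u,A),A),\qquad Z(u,A)=\mu(s(e(u,A),A),A),$$

$$H(u,z,A)=Ae(u,A)-e(z,A).$$

Thus $C$ is current consumption, $Z$ is next period's level, and $C(u,A)=H(u,Z(u,A),A)$. Both $C$ and $Z$ are nondecreasing in $u$. The identity in (2.1) yields

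$$H_A(u,z,A)=\omega(e(z,A),A)-\omega(e(Z(u,A),A),A),\tag{2.4}$$

which has the sign of $z-Z(u,A)$.

**Proposition 2.1.** *Under (S1) the following are equivalent:*

*(i) (S2) holds;*

*(ii) $Z$ is nondecreasing in $A$;*

*(iii) $C(u,A)\ge H(u,Z(u,A),B)$ for all $u\ge0$ and $A,B\in I$.*

**Proof.** The definition of $C$ gives $C_A=c_A-\omega c_x$. Differentiating $C=H(u,Z,A)$ and using (2.4) gives

$$C_A=-e_u(Z,A)\,Z_A.\tag{2.5}$$

Hence (i) and (ii) are equivalent. Under (ii), (2.4) shows that $B\mapsto H(u,Z(u,A),B)$ is nondecreasing up to $A$ and nonincreasing afterwards, which is (iii).

Finally assume (iii), and let $A<B$, $z=Z(u,A)$ and $z'=Z(u,B)$. Adding $H(u,z,A)\ge H(u,z,B)$ and $H(u,z',B)\ge H(u,z',A)$ gives

$$e(z,B)-e(z,A)\ge e(z',B)-e(z',A).$$

Since $e(\cdot,B)-e(\cdot,A)$ is strictly decreasing, $z\le z'$. Q.E.D.

### 2.3. Recovering an aggregator

Consuming $a$ and then attaining level $z$ costs $(a+e(z,A))/A$ at productivity $A$. This option cannot be better than the optimum at that budget, which suggests the aggregator

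$$W^*(a,z)=\min_{A\in I}\ \mu\Big(\frac{a+e(z,A)}A,\,A\Big).\tag{2.6}$$

It is continuous and strictly increasing in both arguments. The inequality $W^*(a,z)\ge u$ is equivalent to $a\ge\max_AH(u,z,A)$, and $W^*(a,z)=u$ is equivalent to $a=\max_AH(u,z,A)$. Under (S2), proposition 2.1 therefore gives

$$W^*(C(u,A),Z(u,A))=u.\tag{2.7}$$

**Proposition 2.2.** *Under (S1) the rule is generated by a recursive return function if and only if (S2) holds.*

**Proof.** Suppose that a recursive $U$ generates $s$. We first show that

$$u<u'\quad\Longrightarrow\quad v(e(u,A),A)<v(e(u',B),B)\qquad\text{for all }A,B\in I.\tag{2.8}$$

Join $(u,A)$ to $(u',B)$ by the segment $(u(\tau),A(\tau))$, $0\le\tau\le1$, and put $x(\tau)=e(u(\tau),A(\tau))$. By (2.2) and the differential equation for $e$,

$$x(\tau+h)-P_{A(\tau+h)}\big(\mathbf c(x(\tau),A(\tau))\big)=h\,(u'-u)\,e_u(u(\tau),A(\tau))+o(h),$$

uniformly in $\tau$. Along a fine enough partition of $[0,1]$, each chosen plan is thus affordable at the next budget with something left over. Adding the remainder to first period consumption raises $U$ strictly. This proves (2.8).

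If (S2) fails, proposition 2.1 provides $u,A,B$ such that $a+e(z,B)<Be(u,B)$, where $a=C(u,A)$ and $z=Z(u,A)$. Then $u>0$, and we can choose $z^+>z$ and $u^-<u$ with $a+e(z^+,B)\le Be(u^-,B)$. The plan consisting of $a$ followed by $\mathbf c(e(z^+,B),B)$ belongs to $\Sigma_B(e(u^-,B))$. By (2.8) its return is

$$W\big(a,v(e(z^+,B),B)\big)>W\big(a,v(e(z,A),A)\big)=v(e(u,A),A)>v(e(u^-,B),B),$$

a contradiction.

Conversely assume (S2), and let $R$ be the recursion operator of $W^*$. Define

$$\bar U(\mathbf a)=\inf\{\mu(P_A(\mathbf a),A):A\in I,\ P_A(\mathbf a)<\infty\}.$$

Since $AP_A(\mathbf a)=a_0+P_A(\sigma\mathbf a)$, (2.6) gives $R\bar U\le\bar U$. Hence $R^N\bar U$ decreases to a function $U\ge0$, and $U=RU$ because $W^*$ is continuous. On $\Sigma_A(x)$ we have $U\le\bar U\le\mu(x,A)$. It remains to show that $\mathbf a=\mathbf c(x,A)$ attains this bound.

Let $u_t=\mu(x_t,A)$ and take $B\in I$ with $P_B(\mathbf a)<\infty$. Proposition 2.1 gives $a_t\ge Be(u_t,B)-e(u_{t+1},B)$, so

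$$e(u_0,B)\le\sum_{t=0}^{N-1}B^{-t-1}a_t+B^{-N}e(u_N,B).$$

By (2.3), $e(u_N,B)$ is at most a constant times $x_N$, and $x_N\le a_N/((1-\gamma)A)$. The last term therefore tends to zero, and $e(u_0,B)\le P_B(\mathbf a)$. Hence $\bar U(\mathbf a)=u_0$. The same argument applied to the tails gives $\bar U(\sigma^N\mathbf a)=u_N$. By (2.7), $R^N\bar U(\mathbf a)=u_0$ for every $N$, so $U(\mathbf a)=\mu(x,A)$. Q.E.D.

## 3. Recovering a weighted contraction

The return function just constructed need not be continuous, nor the only one associated with its aggregator. For a continuous aggregator with $\Lambda=\mathbb R_+$ and productivity $A$, the conditions of Durán (1997) read:

**(B1)** There is a continuous $\varphi>0$ with $\sup_a|W(a,0)|/\varphi(a)<\infty$.

**(B2)** $W$ is Lipschitz of constant $\delta$ in its second argument. There are a continuous $\psi>0$ and $\alpha<1$ such that $\varphi(a)\le\psi(x)$ and $\delta\psi(y)\le\alpha\psi(x)$ whenever $a+y\le Ax$.

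By his propositions 3.1 and 3.2, the recursion and maximizing operators are then contractions in weighted supremum norms. Their fixed points are $U=\lim R^N0$ and its value function.

If the conditions hold for $A=A_1$, then $|R^{N+1}0-R^N0|$ is at most a constant times $\alpha^N\psi(x)$ on $\Sigma_{A_1}(x)$. So $U$ is recursive and continuous in our sense.

We obtain (B1) and (B2) under either of two assumptions on the rule:

**(S3)** $c$ is concave in $x$.

**(S4)** The number $q=(A_1/A_0)^{\gamma/(1-\gamma)}$ satisfies $q<A_0$ and $\gamma q^2<1$.

Note that (S4) holds on a small enough interval around any productivity factor above one.

### 3.1. Choosing the scale

Suppose that level $u$ is assigned the return $k(u)$. The implicit discount factor in a step from $u$ to $z$ at productivity $A$ is

$$D(u,z,A)=\frac{k'(u)\,e_u(z,A)}{A\,k'(z)\,e_u(u,A)}.$$

We need one function $k$ that keeps this factor below one at all levels and productivities.

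**Proposition 3.1.** *Assume (S1), (S2) and either (S3) or (S4). There are $\delta<1$ and a concave, continuously differentiable bijection $k$ of $\mathbb R_+$, with $k'>0$ and $k(u)\le\log(1+u)$, such that*

$$D(u,Z(u,A),A)\le\delta\qquad\text{for all }u\ge0,\ A\in I.\tag{3.1}$$

*Under (S3) any $\delta\in(\max\{\gamma,1/A_0\},1)$ can be used.*

**Proof.** Write $z=Z(u,A)$. Under (S4) take $k(u)=\log(1+u)$. By (2.3) we have $e_u(z,A)/e_u(u,A)\le q$ and $z\le\gamma qAu$. So (3.1) holds with $\delta=q\max\{1/A_0,\gamma q\}<1$.

Now assume (S3). Each $x_t(\cdot,A)$ is a composition of nondecreasing convex functions, so $\omega_x$ is nondecreasing in $x$. Hence the bounded continuous function $L(u,A)-L(0,A)$ has nonnegative increments on rectangles, and it vanishes when $u=0$ or $A=A_0$. It is the distribution function of a finite measure $m$ on $\mathbb R_+\times I$ that gives no mass to horizontal or vertical lines. Thus

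$$L(u',A)-L(u,A)=m\big((u,u']\times[A_0,A]\big)\qquad(u\le u').$$

We keep only the part of $m$ on which the planner dissaves, and set

$$\ell(u)=m\{(w,B):w\le u,\ Z(w,B)<w\}.$$

This function is continuous, nonnegative, nondecreasing and bounded. Recall that $Z$ is nondecreasing in both arguments.

If $z\ge u$, then $Z(w,B)\ge z\ge w$ for $w\in(u,z]$ and $B\ge A$. Hence $\ell(z)-\ell(u)\le L(z,A)-L(u,A)$.

If $z<u$, then $Z(w,B)\le z<w$ for $w\in(z,u]$ and $B\le A$. Hence $\ell(u)-\ell(z)\ge L(u,A)-L(z,A)$.

In both cases $\ell(z)-L(z,A)\le\ell(u)-L(u,A)$. For $b\ge1$ define

$$k(u)=\int_0^u\frac{\exp(-\ell(w))}{b+w}\,dw .$$

Then $k$ is a concave bijection with $k(u)\le\log(1+u)$, and the inequality just proved gives

$$D(u,z,A)\le\frac{b+z}{A(b+u)}.\tag{3.2}$$

It remains to choose $b$. Fix $\delta\in(\max\{\gamma,1/A_0\},1)$, and take $\bar u$ with $m((\bar u,\infty)\times I)\le\log(\delta/\gamma)$. Let $p(A)=\inf_we_u(w,A)$, which is bounded away from zero by (2.3). We have $e_u\le1$ everywhere and $e_u(w,A)\le(\delta/\gamma)p(A)$ for $w\ge\bar u$. Therefore

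$$p(A)z\le e(z,A)\le\gamma Ae(u,A)\le\gamma A\bar u+\delta Ap(A)u .$$

So $z\le K+\delta Au$ for a constant $K$. Since $\delta A_0>1$, we can choose $b$ with $b+K\le\delta A_0b$. Then (3.2) gives (3.1). Q.E.D.

### 3.2. Extending the aggregator

Inequality (3.1) concerns only steps that the rule takes, whereas (B2) must hold everywhere. We obtain it by lowering the aggregator at points that the rule does not visit.

**Proposition 3.2.** *Assume (S1) and either (S3) or (S4). Then (S2) holds if and only if the rule is generated by $U=\lim R^N0$ for a continuous aggregator that satisfies (B1) and (B2) for every $A\in I$.*

**Proof.** Necessity of (S2) follows from proposition 2.2. Assume (S2), take $k$ and $\delta$ from proposition 3.1, and let $F(a,\lambda)=k(W^*(a,k^{-1}(\lambda)))$.

Fix $a=C(u^*,A^*)$ and $z^*=Z(u^*,A^*)$. We claim that $F(a,\cdot)$ is Lipschitz of constant $\delta$ on $[0,k(z^*)]$. Let $z<z^*$ and $u=W^*(a,z)$, so that $u<u^*$. By (S2), $C$ is nonincreasing in $A$, and hence $C(u,A_1)\le a$. Consequently $z\le Z(u,A_1)$, since otherwise (2.7) would give $W^*(a,z)>u$.

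If $z\ge Z(u,A_0)$, choose $A$ with $Z(u,A)=z$. If $z<Z(u,A_0)$, choose $A=A_0$. In either case $A$ maximizes $H(u,z,\cdot)$ by (2.4), so it attains the minimum in (2.6) at $(a,z)$. Holding this $A$ fixed in (2.6) gives a differentiable majorant of $F(a,\cdot)$ that touches it at $k(z)$ with slope $D(u,z,A)$.

In the first case this slope is at most $\delta$ by (3.1). In the second it equals $k'(u)/(A_0k'(z))$, which by concavity of $k$ is at most $D(u,Z(u,A_0),A_0)\le\delta$. So the continuous increasing function $F(a,\cdot)$ has upper right derivative at most $\delta$ on $[0,k(z^*))$. This proves the claim.

Now define

$$W(a,\lambda)=\min_{0\le\nu\le\lambda}\{F(a,\nu)+\delta(\lambda-\nu)\}.$$

This function is continuous and strictly increasing in $a$. It satisfies $W\le F$, and $W(a,\lambda')\le W(a,\lambda)+\delta(\lambda'-\lambda)$ for $\lambda<\lambda'$. To see that it is strictly increasing in $\lambda$, let $\nu$ attain the minimum at $\lambda'$. If $\nu\le\lambda$, then $W(a,\lambda')\ge W(a,\lambda)+\delta(\lambda'-\lambda)$. If $\nu>\lambda$, then $W(a,\lambda')\ge F(a,\nu)>F(a,\lambda)\ge W(a,\lambda)$.

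By the claim, $W=F$ at each point $(C(u,A),k(Z(u,A)))$. Put $V(x,A)=k(\mu(x,A))$. Then (2.6) and (2.7) give

$$W(a,V(y,A))\le V(x,A)\quad\text{whenever }a+y\le Ax,\tag{3.3}$$

with equality at $(a,y)=(c(x,A),s(x,A))$.

Next, $0\le W(a,0)\le k(a/A_0)\le\log(1+a)$. Take

$$\varphi(a)=M+\log(1+a),\qquad\psi(x)=M+\log(1+A_1x).$$

For $y\le A_1x$ we have $\psi(y)\le\psi(x)+\log A_1$. So (B1) and (B2) hold for every $A\in I$ with $\alpha=\delta(1+M^{-1}\log A_1)$, which is less than one for large $M$.

Finally, iterating (3.3) and using $V\ge0$ gives $R^N0\le V(x,A)$ on $\Sigma_A(x)$. Along the rule,

$$V(x,A)-R^N0(\mathbf c(x,A))\le\delta^NV(x_N,A)\to0,$$

because $V(x_N,A)$ grows at most linearly in $N$. Hence $\mathbf c(x,A)$ is optimal. Q.E.D.

Within the class (S1), Durán's conditions therefore add nothing to (S2) when consumption is concave or productivity varies little.

### 3.3. Keynesian and homogeneous rules

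Suppose that consumption depends on current output alone, so that $c(x,A)=\kappa(Ax)$. Let $\kappa$ be concave and continuously differentiable, with $\kappa(0)=0$ and $1-\gamma\le\kappa'<1$. Since $A\omega\ge x$,

$$c_A=x\kappa'\le A\omega\kappa'=\omega c_x .$$

Thus every such rule is generated by an aggregator satisfying (B1) and (B2).

Additive returns $\sum\delta^tr(a_t)$, with $r$ differentiable and $r'>0$, allow only linear $\kappa$. Indeed, with $w'=A(w-\kappa(w))$, the Euler equation can be written

$$\delta\,w'r'(\kappa(w'))=(w-\kappa(w))\,r'(\kappa(w)).$$

The right side does not depend on $A$, and $w-\kappa(w)$ takes every positive value. So $w\,r'(\kappa(w))$ is locally constant, hence constant. The equation then reduces to $\kappa(w)=(1-\delta)w$.

As a second example let $s(x,A)=g(A)x$, with $g$ continuously differentiable and $0\le g(A)<A$. Here $\omega=x/(A-g)$ and $c_A-\omega c_x=-g'(A)x$. The rule is generated by recursive returns exactly when growth is nondecreasing in productivity, and then (B1) and (B2) can be met. This includes the logarithmic rule $g(A)=\delta A$. Its usual aggregator is unbounded from below, and Durán (1997, section 5.1) explains why his argument fails for it. On $I$, the same rule also comes from an aggregator to which his argument applies.

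## 4. What the rule determines

We now restrict attention to continuous recursive return functions. Assumptions (S3) and (S4) play no role in this section.

### 4.1. Identification

Let $O=\{(C(u,A),Z(u,A)):u\ge0,\ A\in I\}$ be the set of points that the rule visits.

**Proposition 4.1.** *Assume (S1), and let a continuous recursive $U$ with aggregator $W$ generate $s$. Then $k=v(\cdot,A_0)$ is a continuous increasing bijection of $\mathbb R_+$ onto $U(\Sigma)$, and $v(x,A)=k(\mu(x,A))$. Moreover*

$$W(a,k(z))\le k(W^*(a,z))\qquad\text{for all }a,z\ge0,$$

*with equality on $O$.*

**Proof.** The plan $\mathbf c(x,A_0)$ is continuous in $x$ and stays locally in one budget set, so $k$ is continuous. By (2.8), $k$ is strictly increasing and $v(e(u,A),A)=k(u)$ for $u>0$. For $u=0$ both sides equal $U(\mathbf 0)$.

Every plan has return at most $v(x,A_1)$ for some $x$. Every plan also has return at least $U(\mathbf 0)$: this holds for its truncations by monotonicity of $W$, and then for the plan by continuity. Hence $U(\Sigma)=k(\mathbb R_+)$.

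The plan consisting of $a$ followed by $\mathbf c(e(z,A),A)$ has return $W(a,k(z))$ and costs $(a+e(z,A))/A$. This gives the inequality. When $(a,z)=(C(u,A),Z(u,A))$ that plan is $\mathbf c(e(u,A),A)$, whose return is $k(u)$. Equality now follows from (2.7), since (S2) holds by proposition 2.2. Q.E.D.

Replacing $U$ by $k^{-1}\circ U$, we may assume that $k$ is the identity. We call such a return function *normalized*.

The set $O$ is typically two dimensional. By (2.5), the Jacobian of $(u,A)\mapsto(C,Z)$ is $Ae_u(u,A)Z_A$, which is positive where (S2) is strict. If also $u>0$ and $A$ is interior to $I$, a normalized aggregator equals $W^*$ near $(C,Z)$ and is continuously differentiable there. Since $A$ attains the minimum in (2.6), its derivative in the second argument is

$$W_z(C,Z)=\frac{e_u(Z,A)}{A\,e_u(u,A)}.\tag{4.1}$$

### 4.2. Non linear technologies

Replace the constraint by $a_t+x_{t+1}\le f_t(x_t)$, where $f_t(0)=0$ and, for some $A_0<B_0\le B_1<A_1$,

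$$B_0(x'-x)\le f_t(x')-f_t(x)\le B_1(x'-x)\qquad(x<x').\tag{4.2}$$

The functions $f_t$ may change over time and need not be concave. We show that optimal plans never leave $O$, so the unidentified part of the aggregator is irrelevant.

**Proposition 4.2.** *Assume (S1) and (4.2). All continuous recursive return functions that generate $s$ have the same optimal plans under $(f_t)$, from every initial stock.*

**Proof.** Let $U$ be such a function, normalized. Let $E_t(u)$ be the least stock at date $t$ from which a return of at least $u$ is feasible. The minimum exists by compactness and continuity, and $e(u,B_1)\le E_t(u)\le e(u,B_0)$. Splitting a plan into its first action and its tail gives

$$f_t(E_t(u))=\min\{a+E_{t+1}(z):a,z\ge0,\ W(a,z)\ge u\}.\tag{4.3}$$

Let $\mathcal E$ be the class of functions $E$ such that $E(0)=0$ and both $E-e(\cdot,B_1)$ and $e(\cdot,B_0)-E$ are nondecreasing. It contains $e(\cdot,B_1)$.

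Take $E\in\mathcal E$ and consider minimizing $a+E(z)$ subject to $W(a,z)\ge u$. By proposition 4.1 the constraint implies $a\ge H(u,z,A)$ for all $A\in I$. Write $z_i=Z(u,B_i)$. If $z>z_1$, then $H_A(u,z,B_1)>0$ by (2.4). Since $B_1<A_1$,

$$a+E(z)>H(u,z,B_1)+E(z)\ge C(u,B_1)+E(z_1).$$

If $z<z_0$, then $H_A(u,z,B_0)<0$, and in the same way

$$a+E(z)>H(u,z,B_0)+E(z)\ge C(u,B_0)+E(z_0).$$

If $z_0\le z\le z_1$, then $z=Z(u,A)$ for some $A\in[B_0,B_1]$, and the least admissible $a$ is $C(u,A)=\max_BH(u,z,B)$. So every minimizer has the form $(C(u,A),Z(u,A))$ with $A\in[B_0,B_1]$. The same inequalities show that the minimum is

$$QE(u)=\min_{z\ge0}\ \max_{B\in[B_0,B_1]}\{Be(u,B)-e(z,B)+E(z)\}.$$

The operator $Q$ depends only on $s$, $B_0$ and $B_1$. Since $Be_u(u,B)$ is nonincreasing in $B$, for $u<u'$ we have

$$B_1[e(u',B_1)-e(u,B_1)]\le QE(u')-QE(u)\le B_0[e(u',B_0)-e(u,B_0)].$$

Also $QE(0)=0$. By (4.2) it follows that $f_t^{-1}\circ QE\in\mathcal E$.

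Let $E_t^N$ be the analogue of $E_t$ when the technology is replaced by $B_1x$ from date $N$ on. Then $E_N^N=e(\cdot,B_1)$. By backward induction in (4.3), $E_t^N=f_t^{-1}\circ QE_{t+1}^N$ belongs to $\mathcal E$ and does not depend on the choice of $U$.

As $N$ grows, $E_t^N(u)$ increases to a limit no greater than $E_t(u)$. The plans attaining $E_t^N(u)$ lie in the compact set $\Sigma_{B_1}(e(u,B_0))$, and their capital paths are bounded date by date. A cluster point is feasible from $\lim_NE_t^N(u)$ under the original technology and has return at least $u$. Hence $E_t=\lim_NE_t^N$. So $E_t$ belongs to $\mathcal E$ and does not depend on $U$, and the value function at date $t$ is $E_t^{-1}$.

Now let $\mathbf a$, with capital path $(x_t)$, be optimal for $U$, and put $u_t=U(\sigma^t\mathbf a)$. Then $x_0=E_0(u_0)$. If $x_t=E_t(u_t)$, we have

$$f_t(E_t(u_t))\ge a_t+x_{t+1}\ge a_t+E_{t+1}(u_{t+1}),$$

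and (4.3) forces equality throughout. By induction, $x_t=E_t(u_t)$ and $(a_t,u_{t+1})$ is a minimizer in (4.3) for every $t$. Thus $(a_t,u_{t+1})\in O$.

Let $\tilde U$ be another normalized continuous recursive return function generating $s$. By proposition 4.1 its aggregator satisfies $\tilde W(a_t,u_{t+1})=u_t$. Following $\mathbf a$ for $N$ periods and then a plan optimal for $\tilde U$ from $x_N$ therefore yields the return $u_0$ under $\tilde U$. These plans converge to $\mathbf a$ within $\Sigma_{B_1}(x_0)$. So $\tilde U(\mathbf a)=u_0=E_0^{-1}(x_0)$, and $\mathbf a$ is optimal for $\tilde U$. Q.E.D.

Taking $f_t(x)=Ax$ and $B_0=B_1=A$ in this proof shows that $\mathbf c(x,A)$ is the only optimal plan when $A$ is interior to $I$.

### 4.3. A rule with no continuous return function

We finally show that proposition 3.2 fails if both (S3) and (S4) are dropped. The example flattens the logarithmic rule in a thin strip around one indifference curve.

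**Proposition 4.3.** *Let $I=[11/10,21/10]$. There are rules satisfying (S1) and (S2), arbitrarily close to $2Ax/3$ in the supremum norm, that no continuous recursive return function generates.*

**Proof.** Fix a smooth compactly supported function $\chi$ with $\chi(\tau)=-\tau$ on $[-1,1]$ and $-1\le\chi'\le1/4$. For small $\varepsilon>0$ put

$$\zeta(\xi)=\xi+\varepsilon\chi\Big(\frac{\xi-1}\varepsilon\Big),\qquad s(x,A)=\tfrac23A^{-2}\zeta(A^3x).$$

Then (S1) holds with $\gamma=5/6$, $s-2Ax/3=O(\varepsilon)$ uniformly, and $\zeta=1$ on $[1-\varepsilon,1+\varepsilon]$.

In the coordinate $\xi=A^3x$ the rule is $\xi_{t+1}=\frac23A\zeta(\xi_t)$. Summing this recursion with weights $A^{-t}$ gives

$$\omega=A^{-4}(3\xi+d),\qquad d(\xi,A)=2\sum_{t=0}^\infty A^{-t}(\zeta(\xi_t)-\xi_t).$$

We have $|\zeta(\xi)-\xi|\le O(\varepsilon)\min\{1,\xi\}$. Together with $\xi_t\le(\gamma A)^t\xi$ and $0\le\partial\xi_t/\partial\xi\le(\gamma A)^t$, this gives $|d|\le O(\varepsilon)\min\{1,\xi\}$ and $|d_\xi|\le12$. The indifference curves $X(u,A)=A^3e(u,A)$ solve

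$$X_A=-d(X,A)/A.\tag{4.4}$$

Since $C=A^{-2}(X-\frac23\zeta(X))$ and $X-\frac23\zeta(X)\ge X/6$, we get

$$C_A\le A^{-3}X\big(-\tfrac13+O(\varepsilon)\big).$$

So for small $\varepsilon$, (S2) holds, and it holds strictly when $x>0$.

We next find a cycle. Put $\underline A=9/8$. Define $z$ by $X(z,\underline A)=1$ and let $u=Z(z,\underline A)$, so that $X(u,\underline A)=3/4$. By (4.4), $X(z,A)=1+O(\varepsilon)$ and $X(u,A)=3/4+O(\varepsilon)$ on $I$. Hence $X(Z(u,A),A)=A/2+O(\varepsilon)$. By the intermediate value theorem there is $\bar A=2+O(\varepsilon)$ with $Z(u,\bar A)=z$.

For a level $w$ let

$$J(w)=\frac{X_u(w,\bar A)}{X_u(w,\underline A)}=\exp\Big(-\int_{\underline A}^{\bar A}d_\xi(X(w,A),A)\,\frac{dA}A\Big).$$

To estimate $J$, fix $A$ and suppose that $\xi\to\xi^*$ as $\varepsilon\to0$. Then $\xi_t\to\xi^*(2A/3)^t$ for each $t$. If none of these limits equals one, each term of the series for $d$ and for $d_\xi$ eventually vanishes. By dominated convergence, $d/\varepsilon\to0$ and $d_\xi\to0$.

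With $\xi^*=3/4$ this applies to all but countably many $A$, so $J(u)\to1$. With $\xi^*=2A/3$ it applies to all $A\ne3/2$, so $\int_I|d(2A/3,A)|\,dA=o(\varepsilon)$. Now for $|\xi-1|\le\varepsilon$ we have exactly

$$d(\xi,A)=-2(\xi-1)+d(2A/3,A)/A.$$

By (4.4) and Gronwall's inequality, $X(z,A)-1=o(\varepsilon)$ as long as the curve stays in this strip, so it never leaves it. Thus $d_\xi=-2$ along that curve, and $J(z)=(\bar A/\underline A)^2$.

Suppose that a normalized continuous recursive $U$ generates $s$. Put $a'=C(z,\underline A)$, $a''=C(u,\bar A)$ and $G(w)=W(a',W(a'',w))$. Then $G(z)=z$, and (4.1) gives

$$G'(z)=\frac{J(z)}{J(u)\,\underline A\,\bar A}\ \longrightarrow\ 2\Big(\frac89\Big)^3=\frac{1024}{729}>1\qquad(\varepsilon\to0).$$

Fix a small $\varepsilon$, and then $\eta>0$ with $G(z+\eta)>z+\eta$ and $G(z-\eta)<z-\eta$. Take two plans with returns $z+\eta$ and $z-\eta$, and prefix each with $n$ repetitions of $(a',a'')$. Since $G$ is increasing, the two returns remain at least $2\eta$ apart. Yet as $n\to\infty$ both sequences converge to the same periodic plan within one budget set. This contradicts continuity. Q.E.D.

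By proposition 2.2 these rules are generated by discontinuous recursive return functions. Continuity with respect to the distant future therefore has observable consequences in the AK model.

## 5. Some comments

We have read the AK example backwards, from the policy to the aggregator. Several of the tools are classical. We are not aware of an earlier characterization of non homogeneous rules for general stationary aggregators, or of earlier results like propositions 3.2, 4.2 and 4.3.

### 5.1. Inverse problems

Kurz (1969) and Chang (1988) ask when a consumption function is optimal for additive returns under a given technology. Boldrin and Montrucchio (1986) obtain arbitrary smooth policies by choosing the reduced form model and a small discount factor. Cox, Hobson and Obłój (2014) find that a deterministic rule at a single interest rate is consistent with infinitely many time dependent additive utilities. Kubler (2004) shows that Kreps–Porteus preferences put few restrictions on observed choices. In our problem the technology is given and one stationary aggregator must serve for a continuum of interest rates, which is the source of both (S2) and identification.

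The differential equation for $e$ is the compensation equation of Hurwicz and Uzawa (1971), and the proof of (2.8) is the revealed preference argument of Houthakker (1950). Formula (2.6) is in the spirit of the dynamic duality of Cooper and McLaren (1980) and Epstein (1981), who recover one-period primitives from value functions at constant prices. The homogeneous example of section 3.3 is close to the homothetic preferences of Uzawa (1969) and Dolmas (1996), and we include it only as an illustration.

### 5.2. Scales and weights

Weighted contractions for recursive utility are due to Boyd (1990), as is the decreasing iteration from an upper bound used in proposition 2.2. The idea of changing the scale of returns to obtain discounting goes back to Koopmans, Diamond and Williamson (1964); see also Werner (2024). The former start from a continuous return function and find a scale in which postponement does not increase utility differences. In section 3 continuity is a conclusion, and the scale comes from the concavity of the consumption function. Conditions under which additive models produce that concavity are studied by Carroll and Kimball (1996) and Toda (2021).

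### 5.3. Limitations

When neither (S3) nor (S4) holds, we have characterized the rules generated by recursive returns, but not those generated by continuous ones. We do not claim that the recovered preferences are convex. The assumption $A_0>1$ is used to obtain discounting, and we have not treated unproductive economies.

Finally, proposition 4.2 needs bounded marginal products. It covers $f(x)=Ax+\beta((1+x)^\theta-1)$ when $\beta>0$, $0<\theta<1$ and $A_0<A<A+\beta\theta<A_1$. It does not cover technologies with an infinite marginal product at zero, under which the planner may be led to points that no AK economy in $I$ visits.
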